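\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\Bern}{\mathtt{Bern}}
\newcommand{\hedge}{\texttt{\upshape Hedge}}
\newcommand{\nlw}{\texttt{\upshape NLW}}
\newcommand{\nlws}{\texttt{\upshape NLW-S}}
\newcommand{\eps}{\epsilon}
\newcommand{\ones}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{The Price of Incentive Compatibility in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online learning from forward-looking strategic experts whose beliefs may depend arbitrarily on past outcomes. Each of $K$ experts submits a probabilistic model of $T$ binary events and wants the learner to place weight on his forecasts. The learner may also place weight on a fixed default forecast. An algorithm is $\eps$-incentive-compatible if no misreport raises an expert's expected weight in any round by more than $\eps$. We determine the tradeoff between $\eps$ and regret: for the quadratic loss, the optimal regret is $\Theta(\min\{T,\sqrt{T\ln K}+\ln(1/\eps)\})$. The gain from manipulation can therefore be made as small as $e^{-\sqrt{T\ln K}}$ without changing the order of the regret, but removing it entirely forces linear regret. This impossibility holds for every bounded strictly proper loss with exactly one exception. For the logarithmic loss, we give an exactly incentive-compatible algorithm with regret $O(\sqrt{T\ln K})$.
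\end{abstract}

\section{Introduction}

A learner predicts $T$ binary events with the help of $K$ experts, and she wants her total loss to be close to that of the best expert. The classic algorithms achieve regret $O(\sqrt{T\ln K})$ by shifting weight towards experts who have been accurate \cite{FS97,CL06}. If the experts value this weight, then the algorithm is also a reward scheme, and they may gain by misreporting. Freeman, Pennock, Podimata, and Vaughan \cite{FPPV20} showed that truthful reporting costs nothing in regret when experts look only one round ahead. They asked what happens when experts look further, and they singled out the tradeoff between incentive compatibility and learning guarantees as the most important open question in the area.

The known guarantees for forward-looking experts assume that each expert regards the events as independent \cite{FPPV20,FGTW21,KMM25}. But what if the experts learn? A sports forecaster revises his view of a team after every game, and a language model conditions each prediction on the preceding text. Such an expert has a new reason to lie. He can tell which of today's outcomes will leave him in a close race, and he would like to bet on those outcomes, because a good score is worth more there.

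We determine the tradeoff for experts with arbitrary joint beliefs. An expert's private information is now a \emph{theory}, which gives a forecast after every history of outcomes. We let him submit the whole theory, as a contestant submits a model to a machine learning competition. We also let the learner leave some weight on a default forecast such as $1/2$. An algorithm is $\eps$-incentive-compatible if no misreport raises an expert's expected weight in any round by more than $\eps$. Our main result (Theorem~\ref{thm:main}) is that, for the quadratic loss, the optimal regret of such an algorithm is
\[
\Theta\Big(\min\Big\{T,\ \sqrt{T\ln K}+\ln(1/\eps)\Big\}\Big).
\]
For comparison, $\hedge$ can be manipulated for a gain of order $T^{-1/2}$. We reduce the gain to $e^{-\sqrt{T\ln K}}$ with regret of the same order. At $\eps=0$, no-regret learning is impossible.

We also determine which losses pay this price. For \emph{every} bounded strictly proper loss other than the logarithmic loss, sublinear regret is possible if and only if $\ln(1/\eps)=o(T)$. For the logarithmic loss, the price is zero. Our algorithm, Normalized Likelihood Weights ($\nlw$), is exactly incentive-compatible and has regret $O(\sqrt{T\ln K})$. The logarithmic loss is thus the only one for which exact incentive compatibility and no regret can coexist.

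The exception drives the general upper bound. Whatever her loss, the learner runs $\nlw$ until her regret crosses a threshold, and then she switches to $\hedge$. An expert can expect to cause a switch only when his beliefs are so much better than those of his rivals that $\nlw$ would have given him nearly all of the weight anyway. The lower bound adds up incentive constraints along an exponentially long random sequence of theories.

Our lower bound also holds when experts report one forecast per round and no default is available, as in \cite{FPPV20}. Our algorithms need the whole theories, and they are not computationally efficient. Those with optimal regret put weight only $O(\sqrt{\ln(K)/T})$ on the default.

\paragraph{Related Work.}
Roughgarden and Schrijvers \cite{RS17} introduced online prediction with selfish experts, and Freeman et al.\ \cite{FPPV20} tied incentives to normalized weights. Witkowski et al.\ \cite{WFVPK23} designed truthful forecasting competitions that select the best forecaster in the limit when events and beliefs are independent. For forward-looking experts with independent beliefs, Frongillo et al.\ \cite{FGTW21} obtained no regret through approximate truthfulness, and Komiyama, Mehta, and Mortazavi \cite{KMM25} obtained exact truthfulness with regret $\tilde O(\sqrt{KT})$. The latter result uses neither whole theories nor a default, and it allows beliefs about rivals' reports, so it is incomparable with ours. Frongillo et al.\ \cite{FLTW25} extended approximate truthfulness to competitions in which each event is strongly correlated with only a few others.

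The logarithmic score is classically characterized as the only proper score that depends only on the probability of the realized outcome, given three or more outcomes \cite{SAM66}. Our characterization concerns binary events and assumes no such locality. Asking for whole theories is an idea from the literature on testing forecasters \cite{DF06}. Our algorithms use the fact that the gradient of a convex homogeneous function is a proper scoring rule \cite{M56,GR07}. Dividing bids by utilities, and discarding some of the allocation to obtain truthfulness, recalls the Partial Allocation mechanism \cite{CGG13}. The floor on the weights is the projection used in \cite{HW01}, and switching to a robust algorithm when a test fails is familiar from \cite{BS12}. Summing incentive constraints along a sequence of types is the idea behind cyclic monotonicity \cite{R87}.

\section{Model and Preliminaries}\label{sec:model}

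There are $K\ge2$ experts and $T$ rounds, with outcomes $r_t\in\{0,1\}$. Forecasts lie in an open interval $I\subseteq(0,1)$. A \emph{theory} $P$ assigns a forecast $P[h]\in I$ to every history $h$ of fewer than $T$ outcomes. We identify $P$ with the distribution on $\{0,1\}^T$ that has these conditional probabilities, and we write $P(h)$ for the probability of the prefix $h$.

Each expert $i$ has a private theory $B_i$, his belief, and submits a theory $P_i$ before the first round. His forecast in round $t$ is $p_{i,t}=P_i[r_{<t}]$. In round $t$ the learner chooses weights $\pi_{1,t},\dots,\pi_{K,t}\ge0$ with sum at most one. They may be random, and they may depend on $r_{<t}$ and on the submitted theories in any way. The remaining weight $\pi_{0,t}$ goes to a fixed default forecast $p_{0,t}=p_0\in I$. The learner predicts $\bar p_t=p_{i,t}$ with probability $\pi_{i,t}$. Where stated, our results also cover the \emph{aggregating} variant, in which $\bar p_t=\sum_{i=0}^K\pi_{i,t}p_{i,t}$.

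Given a loss function $\ell:I\times\{0,1\}\to\mathbb R$, let $L(P,h)=\sum_{s}\ell(P[h_{<s}],h_s)$ be the total loss of $P$ along $h$. The \emph{regret} of an algorithm is
\[
R=\sup_{P_1,\dots,P_K}\ \max_{r\in\{0,1\}^T}\ \E\Big[\sum_{t\in[T]}\ell(\bar p_t,r_t)-\min_{i\in[K]}L(P_i,r)\Big].
\]
The outcomes are arbitrary, so no expert's belief needs to be correct.

\begin{definition}[Incentive Compatibility]\label{def:ic}
An algorithm is \emph{$\eps$-incentive-compatible} if for every round $t$, expert $i$, belief $B$, report $P$, and reports $P_{-i}$ of the other experts,
\[
\E_{r\sim B}\big[\pi_{i,t}\mid B,P_{-i}\big]\ \ge\ \E_{r\sim B}\big[\pi_{i,t}\mid P,P_{-i}\big]-\eps .
\]
It is \emph{incentive-compatible} if this holds with $\eps=0$.
\end{definition}

Because the definition covers every round, it covers experts who value any convex combination of their future weights. For product distributions and $\eps=0$, it is the forward-looking requirement of \cite{FPPV20}, applied from the first round. An algorithm that collects one forecast per round is the special case that reads each theory only along the realized history.

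\begin{example}
Take the quadratic loss $\ell(p,r)=(p-r)^2$, two experts, and $\hedge$ with step size $\eta=T^{-1/2}$. Both experts believe that $r_1$ is a fair coin. After $r_1=1$ they always agree. After $r_1=0$, expert 1 always forecasts $3/4$ and expert 2 always forecasts $1/4$. If expert 1 reports $p$ in the first round and is truthful later, then he expects a final weight of
\[
\frac12\Big(1-e^{-\Omega(\sqrt T)}\Big)+\frac12\Big(1+e^{-\eta(1/4-(1-p)^2)}\Big)^{-1}.
\]
He gains $\Theta(T^{-1/2})$ by reporting $3/4$ instead of $1/2$.
\end{example}

Let $d(b,p)=\E_{r\sim\Bern(b)}[\ell(p,r)-\ell(b,r)]$ be the excess loss of forecast $p$ under belief $b$.

\begin{definition}
A loss is \emph{proper} if $d\ge0$, and \emph{strictly proper} if $d(b,p)>0$ whenever $p\ne b$. It is \emph{regular} if, for some $\Lambda,\mu>0$, it is $\Lambda$-Lipschitz in $p$ and $d(b,p)\ge\mu(p-b)^2$. The \emph{log loss} is given by $\ell(p,1)=-\ln p$ and $\ell(p,0)=-\ln(1-p)$. A loss is \emph{logarithmic} if on $I$ it is a positive multiple of the log loss plus a function of the outcome.
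\end{definition}

The quadratic and spherical losses are regular on $(0,1)$. We use three standard facts about proper losses, which are proved in Appendix~\ref{app:proper}. The functions $\ell(\cdot,0)$ and $\ell(\cdot,1)$ are monotone. The excess $d(b,p)$ does not decrease as $p$ moves away from $b$. Finally,
\begin{equation}\label{eq:dupper}
d(b,p)\le 2|p-b|\max_r|\ell(p,r)-\ell(b,r)| .
\end{equation}

\section{The Logarithmic Loss}\label{sec:log}

This section presents Normalized Likelihood Weights ($\nlw$). We show that it is incentive-compatible and that its regret for the log loss is $O(\sqrt{T\ln K})$. Throughout the section, theories may use any forecasts in $(0,1)$.

With the log loss, $\hedge$ gives expert $i$ a weight proportional to $P_i(h)^\eta$ after history $h$. We can view $P_i(h)$ as a bid on $h$, and make truthful bidding optimal by charging a tax. A flat tax of order $\eta$ on each expert could waste weight of order $K\eta$ per round. We instead take an $O(\eta)$ \emph{fraction} of each expert's weight. For this to work, his bids must be measured in units of the weight that he expects to receive.

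\paragraph{Normalizers.}
Fix $\eta\in(0,1]$ and a round $t\in[T+1]$. Sums over $h$ range over $\{0,1\}^{t-1}$. For a nonempty set $S\subseteq[K]$, consider the equations
\begin{equation}\label{eq:fixed}
u_j=\sum_hP_j(h)\,\frac{(P_j(h)/u_j)^\eta}{\sum_{k\in S}(P_k(h)/u_k)^\eta},\qquad j\in S .
\end{equation}
The next lemma is proved in Appendix~\ref{app:norm}.

\begin{lemma}[Normalizers]\label{lem:norm}
The system \eqref{eq:fixed} has a unique positive solution. Write $u_{j,t}$ for the solution with $S=[K]$, and $u^{-i}_{j,t}$ for the solution with $S=[K]\setminus\{i\}$. Then
\[
1/K=u_{j,1}\le u_{j,2}\le\dots\le u_{j,T+1}\le1
\qquad\text{and}\qquad
u_{j,t}\le u^{-i}_{j,t}\le6u_{j,t}.
\]
\end{lemma}

\paragraph{Target weights.}
The algorithm has a second parameter, a floor $\theta\in\{0,1/K\}$. We use $\theta=0$ for the log loss and $\theta=1/K$ in Section~\ref{sec:approx}. For $w\in(0,\infty)^K$, define
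\[
H_j(w)=\frac{w_j}{\sum_kw_k},\qquad \Phi_j(w)=\max\Big\{\frac{w_j}{Z},\theta\Big\},
\]
where $Z>0$ is the unique number for which $\sum_j\Phi_j(w)=1+K\theta$. This number is nondecreasing and homogeneous of degree one in $w$, and it satisfies $1\le\sum_kw_k/Z\le2$. Three properties follow.
\begin{enumerate}
\item[(i)] If $\alpha\le w'_k/w_k\le\beta$ for all $k$, then $\alpha/\beta\le\Phi_j(w')/\Phi_j(w)\le\beta/\alpha$.
\item[(ii)] $\Phi_j$ is nondecreasing in $w_j$, since raising $w_j$ cannot raise any other $\Phi_k$.
\item[(iii)] $H_j(w)\le\Phi_j(w)\le2H_j(w)+\theta$.
\end{enumerate}
In round $t$, set
\[
w_{j,t}=\big(P_j(r_{<t})/u_{j,t}\big)^\eta,\qquad q_{j,t}=H_j(w_t),\qquad a_{j,t}=\Phi_j(w_t)-\theta .
\]
Both $q_t$ and $a_t$ are probability distributions, with $a_{j,t}\le2q_{j,t}$. They coincide when $\theta=0$. Algorithm~\ref{alg:nlw} is an incentive-compatible approximation of the target $a_t$.

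\begin{algorithm}[h!]
\caption{$\nlw$ with parameters $\eta\in(0,1]$ and $\theta\in\{0,1/K\}$.}\label{alg:nlw}
\begin{algorithmic}[1]
\For{$t\in[T]$ and $i\in[K]$}
\State For $h\in\{0,1\}^{t-1}$, let $\sigma_h(x)=\Phi_i(w')$, where $w'_i=x^\eta$ and $w'_j=(P_j(h)/u^{-i}_{j,t})^\eta$ for $j\ne i$.
\State Let $F_h(x)=\int_0^x\sigma_h(y)\,dy$, and find the unique $v>0$ with $\sum_hF_h(P_i(h)/v)=1$.
\State Let $x_h=P_i(h)/v$ and $D=\sum_hx_h\sigma_h(x_h)$.
\State At $h=r_{<t}$, set $g_{i,t}=12^{-\eta}\sigma_h(x_h)/D$ and $\pi_{i,t}=e^{-6\eta}\big(g_{i,t}-e^{-6\eta}\theta\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Incentives and Validity]\label{lem:engine}
$\nlw$ is incentive-compatible. Its weights satisfy $\pi_{i,t}\ge e^{-12\eta}a_{i,t}$ and $\sum_{i\in[K]}\pi_{i,t}\le1$.
\end{lemma}

\begin{proof}
Fix $i$ and $t$, and drop the index $t$. The functions $\sigma_h$ do not depend on the report of expert $i$. By (i) and (ii), they are positive, continuous, and nondecreasing. Hence each $F_h$ is convex and increases from $0$ to $\infty$, so $v$ is well defined.

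Let $v,x,D$ be computed from a report $P$, and let $\tilde v,\tilde x$ be computed from the belief $B$. By convexity,
\[
0=\sum_hF_h(\tilde x_h)-\sum_hF_h(x_h)\ge\sum_h\sigma_h(x_h)(\tilde x_h-x_h)=\frac1{\tilde v}\sum_hB(h)\sigma_h(x_h)-D .
\]
Thus $\E_{h\sim B}[\sigma_h(x_h)/D]\le\tilde v$, with equality when $P=B$. Since $\pi_i$ is a fixed increasing affine function of $\sigma_h(x_h)/D$, this proves incentive compatibility.

We next compare $\pi_i$ with the target. By (i), $\sigma_h(yx)\ge y^\eta\sigma_h(x)$ for $y\in(0,1]$. So $F_h(x)\le x\sigma_h(x)\le(1+\eta)F_h(x)$, which gives $1\le D\le1+\eta$.

Let $z=u_i/v$. At any history, let $w'$ be the vector in line 2 with $x=x_h$. Then $w'_i/w_i=z^\eta$, and Lemma~\ref{lem:norm} gives $w'_j/w_j\in[6^{-\eta},1]$ for $j\ne i$. Also,
\[
D=\frac1v\E_{h\sim P_i}[\Phi_i(w')]\qquad\text{and}\qquad u_i=\E_{h\sim P_i}[H_i(w)] .
\]
If $z\ge1$, then $H_i(w')\ge H_i(w)$, and (iii) gives $z\le D\le2$. If $z\le1/6$, then $H_i(w')\le H_i(w)$, and (iii) gives $D\le(2u_i+1/K)/v\le3z<1$, a contradiction. Hence $z\in[1/6,2]$, and every ratio $w'_k/w_k$ lies in $[6^{-\eta},2^\eta]$.

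By (i), $\sigma_h(x_h)$ is within a factor $12^\eta$ of $\Phi_i(w)$. Since $1+2\ln12<6$, we obtain
\[
e^{-6\eta}\Phi_i(w)\le g_i\le\Phi_i(w).
\]
The first inequality gives $\pi_i\ge e^{-12\eta}a_i$. The second gives
\[
\sum_{i\in[K]}\pi_i\le e^{-6\eta}\big(1+K\theta(1-e^{-6\eta})\big)\le e^{-6\eta}(1+6\eta)\le1 .\qedhere
\]
\end{proof}

The normalizers only increase over time, so the usual potential argument still applies. Let $\lambda_{j,t}=P_j(r_{\le t})/P_j(r_{<t})$ be the probability that expert $j$ gave to the outcome $r_t$.

\begin{lemma}[Potential]\label{lem:mix}
For every $t\in[T]$,
\[
-\frac1\eta\sum_{s\le t}\ln\sum_{j\in[K]}q_{j,s}\lambda_{j,s}^\eta\ \le\ \min_{j\in[K]}\ln\frac1{P_j(r_{\le t})}+\frac{2\ln K}\eta .
\]
\end{lemma}

\begin{proof}
Let $W_s=\sum_jw_{j,s}$. Lemma~\ref{lem:norm} gives $W_1=K^{1+\eta}\le K^2$ and $W_{s+1}\le W_s\sum_jq_{j,s}\lambda_{j,s}^\eta$. It also gives $W_{t+1}\ge P_j(r_{\le t})^\eta$ for every $j$. Taking logarithms proves the claim.
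\end{proof}

\begin{theorem}\label{thm:log}
Let $\ell$ be the log loss and $T\ge\ln K$. With $\theta=0$ and $\eta=\sqrt{\ln(K)/T}$, $\nlw$ is incentive-compatible. If $\ell\le M$ on $I$, then $R\le(2+12M+M^2/8)\sqrt{T\ln K}$. The aggregating variant has $R\le14\sqrt{T\ln K}$, even when $I=(0,1)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:engine}, the algorithm is incentive-compatible and $\pi_{j,t}\ge e^{-12\eta}q_{j,t}$. Let $m_t=-\frac1\eta\ln\sum_jq_{j,t}\lambda_{j,t}^\eta$. If $\ell\le M$, then the learner's expected loss in round $t$ is at most
\[
\sum_jq_{j,t}\ell(p_{j,t},r_t)+12\eta M\le m_t+\eta M^2/8+12\eta M,
\]
by Hoeffding's lemma. In the aggregating variant, she gives $r_t$ probability at least $e^{-12\eta}\sum_jq_{j,t}\lambda_{j,t}$. By Jensen's inequality, her loss is then at most $m_t+12\eta$. In both cases, we sum over $t$ and apply Lemma~\ref{lem:mix}.
\end{proof}

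\section{All Other Losses}\label{sec:lower}

One might hope that a different tax would do the same for the quadratic loss. We now show that no algorithm can, for this or any other strictly proper loss.

\begin{theorem}\label{thm:lower}
Let $\ell:I\times\{0,1\}\to[0,1]$ be strictly proper and not logarithmic. There are constants $c,C>0$, depending only on $\ell$ and $p_0$, such that for all $K\ge2$, $T\ge1$, and $\eps\in[0,1]$, every $\eps$-incentive-compatible algorithm has
\[
R\ge c\min\{T,\ln(1/\eps)\}-C .
\]
The same holds for the aggregating variant. In particular, $\eps=0$ forces linear regret.
\end{theorem}

The idea is to track the total weight that an expert expects to miss. If his rivals are worse than he is, then this quantity must be small. We will remove a fixed fraction of his probability from every outcome sequence, one sequence at a time. Along the way, we make mean-zero changes to his theory, so that on average each sequence has a large loss at the moment of its turn. The learner must deny him weight on such a sequence. Incentive compatibility implies that these denials add up to at most the original quantity, which is a contradiction.

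The mean-zero changes come from the following lemma. It fails for the log loss, where the loss on a sequence is determined by its probability. We write $\ones$ for the all-ones sequence of length $m$.

\begin{lemma}[A Costly Perturbation]\label{lem:gadget}
After possibly exchanging the names of the outcomes, there are an integer $m$ and theories $\nu_{-1},\nu_0,\nu_1$ on $\{0,1\}^m$ with the following properties.
\begin{enumerate}
\item[(a)] As distributions, $\nu_0=(\nu_{-1}+\nu_1)/2$. Moreover, $\nu_{-1}(\ones)=\nu_0(\ones)=\nu_1(\ones)$.
\item[(b)] $\Delta:=\frac12L(\nu_{-1},\ones)+\frac12L(\nu_1,\ones)-L(\nu_0,\ones)>0$.
\item[(c)] $\nu_0$ is a product distribution, and none of its forecasts equals $p_0$. Every forecast of the three theories is a continuity point of $\ell(\cdot,0)$ and $\ell(\cdot,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\ell(p,1)$ is affine in $\ln p$ and $\ell(p,0)$ is affine in $\ln(1-p)$. The first-order condition for properness makes the two slopes equal, and strict properness makes them negative. Then $\ell$ is logarithmic. So we may assume that $\psi(\xi)=\ell(e^\xi,1)$ is not affine on $\ln I$.

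Since $\psi$ is monotone, it is not affine on its set of continuity points either. Hence there are compact intervals $J,J'\subset\ln I$, whose endpoints are continuity points, over which the chords of $\psi$ have slopes $\chi<\chi'$.

Let $m=2k$, and take $\xi\in J$ and $\xi'\in J'$. Put $x_s=e^\xi$ for $s\le k$ and $x_s=e^{\xi'}$ for $k<s\le m$. For $\zeta\in\{-1,0,1\}$, define the ramp
\[
c_s(\zeta)=1+\zeta\min\{s,m-s\}/m,\qquad 0\le s\le m .
\]
In round $s$, the theory $\nu_\zeta$ forecasts $x_sc_s(\zeta)/c_{s-1}(\zeta)$ if all earlier outcomes were $1$, and $x_s$ otherwise. For large $k$, these forecasts lie in $I$. The probability of starting with $s$ ones is $c_s(\zeta)x_1\cdots x_s$. This is affine in $\zeta$, and hence so is the probability of every sequence. Together with $c_m=1$, this gives (a).

For $s\le k$, let $\tau_s=\ln(c_s(\zeta)/c_{s-1}(\zeta))$. Then $|\tau_s|\le1/k$ and $\sum_{s\le k}\tau_s=\ln(1+\zeta/2)$. The second half of the ramp reverses the first, so
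\begin{equation}\label{eq:ramp}
L(\nu_\zeta,\ones)-L(\nu_0,\ones)=\sum_{s\le k}\big[\psi(\xi+\tau_s)-\psi(\xi)\big]+\sum_{s\le k}\big[\psi(\xi'-\tau_s)-\psi(\xi')\big].
\end{equation}
By continuity at the endpoints of $J$, the average of $\psi(\xi+\tau)-\psi(\xi)$ over $\xi\in J$ is $\tau(\chi+o(1))$ as $\tau\to0$. The same holds for $J'$ with $\chi'$. Thus the average of \eqref{eq:ramp} over $J\times J'$ tends to $(\chi-\chi')\ln(1+\zeta/2)$ as $k\to\infty$. The average of $\Delta$ therefore tends to $\frac12(\chi-\chi')\ln\frac34>0$.

For a large enough $k$, property (b) then holds on a set of pairs $(\xi,\xi')$ of positive measure. Property (c) excludes only countably many values of $\xi$ and of $\xi'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\gamma=\nu_0(\ones)\Delta/m$, and let $\mathcal F$ be the finite set of forecasts used in Lemma~\ref{lem:gadget}. Choose $\rho>0$ smaller than the distance from $p_0$ to any forecast of $\nu_0$. We also require that whenever $p\in\mathcal F$ and $|p'-p|\le2\rho$,
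\begin{equation}\label{eq:cont}
p'\in I\qquad\text{and}\qquad|\ell(p',r)-\ell(p,r)|\le\gamma/4\quad\text{for } r\in\{0,1\}.
\end{equation}
In particular, $\rho<1/4$. Let $\beta=\rho^2\gamma/4$.

We use the first $T'=nm\le T$ rounds, divided into $n$ blocks of length $m$. All theories forecast $p_0$ after round $T'$, so later rounds contribute nothing to the regret. We regard theories as distributions on $\Omega=\{0,1\}^{T'}$. Let $P^\circ$ be the product of $n$ copies of $\nu_0$. Experts $2,\dots,K$ always submit the product theory $Q$ obtained by moving each forecast of $P^\circ$ a distance $\rho$ towards $p_0$.

For a positive measure $P$ on $\Omega$ whose normalization is a theory, define
\[
N(P,\omega)=\sum_{t\le T'}\E[1-\pi_{1,t}],\qquad \Gamma(P)=\sum_{\omega\in\Omega}P(\omega)N(P,\omega)\ge0 .
\]
Here expert 1 submits the normalization of $P$, and the outcomes are $\omega$. Let $P'$ be another such measure, of total mass at most one. Summing Definition~\ref{def:ic} over rounds, with belief $P'$ and report $P$, gives
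\begin{equation}\label{eq:step}
\Gamma(P')\le\Gamma(P)+\sum_\omega\big(P'(\omega)-P(\omega)\big)N(P,\omega)+\eps T' .
\end{equation}

\emph{Step 1: $\Gamma(P^\circ)$ is small.}
Let expert 1 submit $P^\circ$, and draw the outcomes from $P^\circ$. In each round, all other forecasts, including the default, lie on the same side of his and at distance at least $\rho$. The learner's conditional expected excess loss over expert 1 is always nonnegative. If $1-\pi_{1,t}\ge\beta$, then it is at least a constant $\kappa>0$, by strict properness and the monotonicity of $d$. This holds in the aggregating variant too, where $\bar p_t$ is at distance at least $\beta\rho$ from $p_{1,t}$. The expected number of such rounds is thus at most $R/\kappa$, and
\begin{equation}\label{eq:small}
\Gamma(P^\circ)\le\beta T'+R/\kappa .
\end{equation}

\emph{Step 2: a large loss costs weight.}
Let $M$ be a theory with forecasts in $\mathcal F$, and suppose that each forecast of $P$ is within $\rho$ of the corresponding forecast of $M$. When expert 1 submits $P$, the learner's expected loss in round $t$, given her weights, is at least
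\[
\ell(M[\omega_{<t}],\omega_t)-\gamma/4-(1-\pi_{1,t})/\rho .
\]
This is immediate from \eqref{eq:cont} when she selects a forecast. When she aggregates, it follows from \eqref{eq:cont} if $1-\pi_{1,t}\le\rho$, and the displayed quantity is negative otherwise. Her expected total loss is at most $L(Q,\omega)+R\le L(P^\circ,\omega)+\gamma T'/4+R$. Therefore
\begin{equation}\label{eq:large}
N(P,\omega)\ge\rho\big(L(M,\omega)-L(P^\circ,\omega)-\gamma T'/2-R\big).
\end{equation}

\emph{Step 3: a random sequence of theories.}
Write $\omega=(\omega^1,\dots,\omega^n)$ in blocks, and view $\Omega$ as the leaves of a tree of depth $n$ whose edges are labeled by blocks. Each internal node $\alpha$ has a sign $\zeta(\alpha)$, initially $0$. Each leaf has a factor $\phi(\omega)$, initially $1$. These define the measures
\[
M(\omega)=\prod_{j=1}^n\nu_{\zeta(\omega^1,\dots,\omega^{j-1})}(\omega^j),\qquad P(\omega)=\phi(\omega)M(\omega).
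\]
Initially $P=P^\circ$. Traverse the tree depth first, in a fixed order in which the edge $\ones$ is the last edge taken from every node. We make two kinds of moves.
\begin{itemize}
\item Just before taking the edge $\ones$ from $\alpha$, replace $\zeta(\alpha)$ by an independent uniform sign in $\{-1,1\}$.
\item On reaching a leaf $\omega$, replace $\phi(\omega)$ by $1-\rho$.
\end{itemize}
There are at most $2^{T'+1}$ moves. At all times, $M$ is a theory with forecasts in $\mathcal F$. If $M$ forecasts $p$ at some history, then $P$ forecasts $p\phi_1/(p\phi_1+(1-p)\phi_0)$ for some $\phi_0,\phi_1\in[1-\rho,1]$. This differs from $p$ by at most $\rho/(4(1-\rho))\le\rho$. Hence \eqref{eq:step} and \eqref{eq:large} apply throughout.

By Lemma~\ref{lem:gadget}(a), a move of the first kind changes each $P(\omega)$ by an amount whose conditional mean is zero. For such a move, the sum in \eqref{eq:step} vanishes in expectation.

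Let $M^\omega$ and $P^\omega$ be the measures just before the move at leaf $\omega$. At that moment, the ancestor $(\omega^1,\dots,\omega^{j-1})$ has a nonzero sign exactly when $\omega^j=\ones$. Lemma~\ref{lem:gadget} then gives
\[
M^\omega(\omega)=P^\circ(\omega)\qquad\text{and}\qquad
\E[L(M^\omega,\omega)]-L(P^\circ,\omega)=\Delta\cdot|\{j:\omega^j=\ones\}| .
\]
By the first identity, the sum in \eqref{eq:step} for this move equals $-\rho P^\circ(\omega)N(P^\omega,\omega)$. The right side of the second identity has mean $n\nu_0(\ones)\Delta=\gamma T'$ under $P^\circ$.

\emph{Step 4: adding up.}
Sum \eqref{eq:step} over all moves and take expectations. The final value of $\Gamma$ is nonnegative, so with \eqref{eq:large} we get
\[
\Gamma(P^\circ)+2^{T'+1}\eps T'\ \ge\ \rho\sum_\omega P^\circ(\omega)\E[N(P^\omega,\omega)]\ \ge\ \rho^2(\gamma T'/2-R)=2\beta T'-\rho^2R .
\]
Combining this with \eqref{eq:small} yields
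\[
(1/\kappa+\rho^2)\,R\ge(\beta-2^{T'+1}\eps)\,T' .
\]
Let $T'$ be the largest positive multiple of $m$ with $T'\le T$ and $2^{T'+1}\eps\le\beta/2$. Then $T'\ge\min\{T,\ln(1/\eps)\}-O(1)$, and the theorem follows. If there is no such multiple, then $\min\{T,\ln(1/\eps)\}=O(1)$, and the theorem follows from $R\ge0$.
\end{proof}

\section{Approximate Incentive Compatibility}\label{sec:approx}

The lower bound uses exponentially many incentive constraints, so it loses its force unless $\eps$ is very small. We now show that this reflects the true tradeoff. Our algorithm, $\nlw$ with Switching ($\nlws$), ignores the loss $\ell$ until the regret of its target weights,
\[
G_t=\sum_{s\le t}\sum_{j\in[K]}a_{j,s}\ell(p_{j,s},r_s)-\min_{j\in[K]}L(P_j,r_{\le t}),
\]
exceeds a threshold.

\begin{algorithm}[h!]
\caption{$\nlws$ with parameters $\eta\in(0,1/2]$ and $A>0$.}\label{alg:nlws}
\begin{algorithmic}[1]
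\For{$t\in[T]$}
\If{$G_s\le A$ for all $s<t$}
\State Use the weights of $\nlw$ with parameters $\eta$ and $\theta=1/K$.
\Else
\State Use $e^{-12\eta}$ times the weights of $\hedge$ for the loss $\ell$, started at the switch.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Here $\hedge$ is tuned for horizon $T$, so its regret is at most $\sqrt{T\ln(K)/2}$ for losses in $[0,1]$ \cite[Theorem~2.2]{CL06}.

\begin{theorem}\label{thm:upper}
Let $\ell:I\times\{0,1\}\to[0,1]$ be proper, $T\ge\ln K$, and $\eps\in(0,1]$. For suitable $\eta$ and $A$, $\nlws$ is $\eps$-incentive-compatible and has regret
\[
R=\begin{cases}
O\big(\sqrt{T\ln K}+\ln(1/\eps)\big)&\text{if $\ell$ is regular,}\\[2pt]
O\big(T^{2/3}(\ln K)^{1/3}+\sqrt{T\ln(1/\eps)}\big)&\text{in general.}
\end{cases}
\]
The first constant depends only on $\Lambda$ and $\mu$, and the second is absolute.
\end{theorem}

We first fix the threshold. Let $\delta=\eps/7$ and $y=\ln(1/\delta)$. For a regular loss, let $\mu'=\min\{1,\mu/\Lambda^2\}$. Define the increasing function
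\[
\Xi(S)=\begin{cases}
(4\Lambda+2\Lambda^2)S+y+(y+\ln K)/\mu'&\text{in the regular case,}\\[2pt]
\sqrt{8TS}+\sqrt{8T(y+\ln K)}&\text{in the general case,}
\end{cases}
\]
and set $A=\Xi(5\ln(K)/\eta+3y)$. The key lemma says that, with high probability, a switch occurs only when every submitted theory has fallen far behind the distribution that generates the outcomes, and stays behind.

\begin{lemma}[Switching]\label{lem:switch}
Fix any submitted theories $P_1,\dots,P_K$, and draw the outcomes from any theory $B$. With probability at least $1-3\delta$, the following holds for all $s\le t\le T$. If $G_s>A$, then
\[
\delta B(r_{\le t})\ge K^{3/\eta}P_j(r_{\le t})\qquad\text{for all }j\in[K].
\]
\end{lemma}

\begin{proof}
Let $b_t=B[r_{<t}]$, $V_t=\sum_jq_{j,t}(p_{j,t}-b_t)^2$, and $S_t=\sum_{s\le t}V_s$. Write $\mathbb E_t$ for expectation given $r_{<t}$. We use Ville's inequality: a nonnegative supermartingale that starts at one ever exceeds $1/\delta$ with probability at most $\delta$.

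We first bound $S_t$. Let $\varrho_{j,t}$ be $\lambda_{j,t}$ divided by the conditional probability that $B$ gives to $r_t$, and let $Y_t=-\frac1\eta\ln\sum_jq_{j,t}\varrho_{j,t}^\eta$. Since $\eta\le1/2$, Jensen's inequality gives $e^{-Y_t/2}\le\sum_jq_{j,t}\sqrt{\varrho_{j,t}}$. From
\[
\sqrt{pb}+\sqrt{(1-p)(1-b)}\le\sqrt{1-(p-b)^2}\le1-(p-b)^2/2
\]
we get $\mathbb E_t[e^{-Y_t/2}]\le e^{-V_t/2}$. So $\exp(\frac12S_t-\frac12\sum_{s\le t}Y_s)$ is a supermartingale. With probability at least $1-\delta$, for all $t$,
\begin{equation}\label{eq:S}
S_t\le\sum_{s\le t}Y_s+2y\le\min_j\ln\frac{B(r_{\le t})}{P_j(r_{\le t})}+\frac{2\ln K}\eta+2y,
\end{equation}
where the second inequality is Lemma~\ref{lem:mix}.

We next show that, with probability at least $1-2\delta$,
\begin{equation}\label{eq:G}
G_t\le\Xi(S_t)\qquad\text{for all }t.
\end{equation}
Let $X_{j,t}=\ell(p_{j,t},r_t)-\ell(b_t,r_t)\in[-1,1]$ and $\bar X_t=\sum_ja_{j,t}X_{j,t}$. Then
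\[
G_t=\sum_{s\le t}\bar X_s+\max_j\sum_{s\le t}(-X_{j,s}).
\]
Suppose that $\ell$ is regular. We use $e^x\le1+x+x^2$ for $x\le1$, inequality \eqref{eq:dupper}, and $a_{j,t}\le2q_{j,t}$ to obtain
\begin{align*}
\mathbb E_t\big[e^{\bar X_t}\big]&\le1+(2\Lambda+\Lambda^2)\sum_ja_{j,t}(p_{j,t}-b_t)^2\le e^{(4\Lambda+2\Lambda^2)V_t},\\
\mathbb E_t\big[e^{-\mu'X_{j,t}}\big]&\le1-\mu'(\mu-\mu'\Lambda^2)(p_{j,t}-b_t)^2\le1 .
\end{align*}
Apply Ville's inequality at level $\delta$ to the supermartingale given by the first line, and at level $\delta/K$ to each of the $K$ given by the second. This proves \eqref{eq:G}.

For a general proper loss, \eqref{eq:dupper} gives $\mathbb E_t[\bar X_t]\le2\sum_ja_{j,t}|p_{j,t}-b_t|\le\sqrt{8V_t}$. These means sum to at most $\sqrt{8TS_t}$ over the first $t$ rounds. Also, $\mathbb E_t[-X_{j,t}]\le0$. We apply the maximal Azuma--Hoeffding inequality at the same levels. Each of the $K+1$ sums then exceeds the sum of its conditional means by at most $\sqrt{2T(y+\ln K)}$, which again proves \eqref{eq:G}.

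Finally, suppose that \eqref{eq:S} and \eqref{eq:G} hold and that $G_s>A$. Then $S_t\ge S_s>5\ln(K)/\eta+3y$ for every $t\ge s$. The minimum in \eqref{eq:S} therefore exceeds $3\ln(K)/\eta+y$, as claimed.
\end{proof}

One danger remains. An expert might overbid on some histories, at the expense of others, and then use the switch to recover his weight on the latter. We show that he could have obtained almost the same result from $\nlw$ itself with another report.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a round $t$, an expert $i$ with belief $B$, and the other reports. Let $f(P,h)$ and $\pi(P,h)$ be his weights under $\nlw$ and $\nlws$, respectively, when he reports $P$ and $r_{<t}=h$.

If he reports $B$, then the inequality in Lemma~\ref{lem:switch} is false for $j=i$. So a switch has probability at most $3\delta$, and
\begin{equation}\label{eq:truth}
\E_{h\sim B}[\pi(B,h)]\ge\E_{h\sim B}[f(B,h)]-3\delta .
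\end{equation}

Now let him report $P$, and let $U\subseteq\{0,1\}^{t-1}$ be the set of histories after which $\nlws$ has not switched. Let $B'$ be the distribution proportional to $B$ on $U$ and to $\delta B$ outside $U$, extended arbitrarily to later rounds. Its forecasts may lie outside $I$, but Lemma~\ref{lem:engine} holds for all forecasts in $(0,1)$. Incentive compatibility of $\nlw$ for the belief $B'$, together with $0\le f\le1$, gives
\begin{equation}\label{eq:onU}
\sum_{h\in U}B(h)\pi(P,h)=\sum_{h\in U}B(h)f(P,h)\le\sum_{h\in U}B(h)f(B',h)+\delta .
\end{equation}
Apply Lemma~\ref{lem:switch} to the reports $(P,P_{-i})$. Apart from a set of $B$-probability at most $3\delta$, every $h\notin U$ satisfies
\[
B'(h)\ge\delta B(h)\ge K^{3/\eta}P_j(h)\qquad\text{for all }j\ne i.
\]
Consider $\nlw$ with the report $B'$ at such a history. The normalizers lie in $[1/K,1]$, so $w_j/w_i\le K^{\eta-3}\le1/(K+1)$ for all $j\ne i$. Then $Z=w_i/(1+1/K)$, every rival is at the floor, and $a_{i,t}=1$. Lemma~\ref{lem:engine} gives $f(B',h)\ge e^{-12\eta}\ge\pi(P,h)$. Combining this with \eqref{eq:onU}, we get
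\[
\E_{h\sim B}[\pi(P,h)]\le\E_{h\sim B}[f(B',h)]+4\delta\le\E_{h\sim B}[f(B,h)]+4\delta\le\E_{h\sim B}[\pi(B,h)]+7\delta .
\]
The second inequality is incentive compatibility of $\nlw$ for the belief $B$, and the third is \eqref{eq:truth}. Since $7\delta=\eps$, the algorithm is $\eps$-incentive-compatible.

For the regret, fix any outcome sequence. The quantity $G_t$ increases by at most one per round, so it is at most $A+1$ in the last round that uses $\nlw$. In every round, the learner's weights are at least $e^{-12\eta}$ times either $a_t$ or the weights of $\hedge$. Hence
\[
R\le A+1+\sqrt{T\ln(K)/2}+12\eta T .
\]
We take $\eta=\frac12(\ln(K)/T)^{1/2}$ in the regular case and $\eta=\frac12(\ln(K)/T)^{1/3}$ in general.
\end{proof}

We can now state the tradeoff.

\begin{theorem}\label{thm:main}
Let $\ell:I\times\{0,1\}\to[0,1]$ be strictly proper. For $K\ge2$, $T\ge1$, and $\eps\in[0,1]$, let $R^*(K,T,\eps)$ be the infimum of the regret over $\eps$-incentive-compatible algorithms. The following hold, with constants depending only on $\ell$ and $p_0$.
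\begin{enumerate}
\item[(a)] If $\ell$ is logarithmic, then $R^*=\Theta(\min\{T,\sqrt{T\ln K}\})$ for every $\eps$, including $\eps=0$.
\item[(b)] If $\ell$ is regular and not logarithmic, then $R^*=\Theta(\min\{T,\sqrt{T\ln K}+\ln(1/\eps)\})$.
\item[(c)] If $\ell$ is not logarithmic and $K$ is fixed, then $R^*(K,T,\eps_T)=o(T)$ if and only if $\ln(1/\eps_T)=o(T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:log} and~\ref{thm:upper}, and from the fact that uniform weights are incentive-compatible and have regret at most $T$. Even without incentive constraints, every algorithm has regret $\Omega(\min\{T,\sqrt{T\ln K}\})$ (Appendix~\ref{app:classic}). This bound and Theorem~\ref{thm:lower} give the lower bounds. The former is at least a positive constant, so it absorbs the additive constant in the latter.
\end{proof}

With many experts, the default can be removed by the standard device of a random residual claimant \cite{F05}. For $K\ge3$, choose one expert uniformly at random, run the algorithm on the others, and give him the default weight. His report does not affect that weight, so incentives are preserved. Our regret bounds hold whatever the default forecasts are, and excluding the best expert adds at most $T/K$ in expectation. Parts (a) and (b) therefore hold with no default when $K\ge\max\{3,\sqrt T\}$.

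\section{Conclusion and Open Questions}

We studied forward-looking experts who learn from the outcomes that they observe. For regular losses other than the logarithmic loss, limiting the gain from manipulation to $\eps$ adds $\Theta(\ln(1/\eps))$ to the optimal regret, up to the trivial bound $T$. Among bounded strictly proper losses, only the logarithmic loss permits exact incentive compatibility with no regret.

Several questions remain. Our algorithms sum over all histories, and we do not know whether the same guarantees are possible with polynomially many queries to the experts' theories. We have not determined whether the default is needed when there are few experts. The optimal rates for the aggregating variant, and for losses that are not regular, are also open. Finally, our experts hold all of their private information at the start. It would be valuable to know the tradeoff when they continue to receive private signals during the game.

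\appendix

\section{Supplementary Material for Section~\ref{sec:model}}\label{app:proper}

Let $\ell$ be proper, let $b<p$, and put $X_r=\ell(p,r)-\ell(b,r)$. The affine function $x\mapsto xX_1+(1-x)X_0$ is nonnegative at $b$ and nonpositive at $p$. It is therefore nonnegative on $[0,b]$ and nonpositive on $[p,1]$.

Taking $x\in\{0,1\}$ gives $X_0\ge0\ge X_1$, so the two loss functions are monotone. The inequalities are strict if $\ell$ is strictly proper. For $x\in I$, the affine function equals $d(x,p)-d(x,b)$, which gives the monotonicity of $d$. Finally, \eqref{eq:dupper} follows from the identity $d(b,p)+d(p,b)=(b-p)(X_1-X_0)$.

\section{Supplementary Material for Section~\ref{sec:log}}\label{app:norm}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Let $e_j(u)$ denote the right side of \eqref{eq:fixed}. It lies in $(0,1]$ and is unchanged when $u$ is rescaled. Define
\[
\Psi_j(v)=\big(v_j^\eta e_j(v)\big)^{1/(1+\eta)}=\bigg(\sum_h\frac{P_j(h)^{1+\eta}}{\sum_{k\in S}(P_k(h)/v_k)^\eta}\bigg)^{1/(1+\eta)} .
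\]
The map $\Psi$ is nondecreasing in every coordinate and homogeneous of degree $\eta/(1+\eta)<1$. It is therefore a contraction for the complete metric $\max_j|\ln(v_j/v'_j)|$ on $(0,\infty)^S$. Its unique fixed point $u$ is the unique solution of \eqref{eq:fixed}.

If $e(v)\ge v$ coordinatewise, then the iterates of $\Psi$ increase from $v$ to $u$. The reverse inequality is symmetric. By scale invariance, for every $c>0$,
\begin{equation}\label{eq:compare}
e(v)\ge cv\ \Longrightarrow\ u\ge cv,\qquad\qquad e(v)\le cv\ \Longrightarrow\ u\le cv .
\end{equation}

\emph{Monotonicity in time.} For $S=[K]$ and $t=1$, the uniform vector solves \eqref{eq:fixed}. For fixed $v$, we have $e_j(v)=\E_{h\sim P_j}[1/Y(h)]$, where
\[
Y(h)=\sum_k\bigg(\frac{P_k(h)v_j}{P_j(h)v_k}\bigg)^\eta .
\]
Under $P_j$, each ratio $P_k(h)/P_j(h)$ is a martingale as $h$ grows. Since $\eta\le1$, $Y$ is a supermartingale, and so $1/Y$ is a submartingale. Thus $e_j(v)$ is nondecreasing in $t$. Applying \eqref{eq:compare} in round $t+1$, with $v=(u_{j,t})_j$ and $c=1$, gives $u_{j,t+1}\ge u_{j,t}$.

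\emph{Removing an expert.} Fix $t$ and $i$, take $S=[K]$, and put $v_j=u^{-i}_{j,t}$ for $j\ne i$. The function $e_i(v)$ is continuous and decreasing in $v_i$, with values in $(0,1)$. So we can choose $v_i$ with $e_i(v)=v_i$. Fix $j\ne i$, and at each history write
\[
x_k=\frac{P_k(h)}{v_k},\qquad s=\frac{x_i^\eta}{\sum_kx_k^\eta},\qquad o=\frac{x_j^\eta}{\sum_{k\ne i}x_k^\eta}.
\]
By construction, $\sum_hx_is=1$ and $\sum_hx_jo=1$. Let $z=e_j(v)/v_j=\sum_hx_jo(1-s)$, so that $z\le1$.

If $x_i\le2x_j$, then $s/(1-s)=o(x_i/x_j)^\eta\le2$. Otherwise, $x_jos\le x_is/2$. Summing over the two kinds of histories gives
\[
1-z=\sum_hx_jos\le2z+\tfrac12 ,
\]
so $z\ge1/6$. Hence $v/6\le e(v)\le v$, and \eqref{eq:compare} gives $u^{-i}_{j,t}/6\le u_{j,t}\le u^{-i}_{j,t}$.
\end{proof}

\section{Supplementary Material for Section~\ref{sec:approx}}\label{app:classic}

We check that the classic lower bound still holds when the learner sees all forecasts in advance and has a default. Choose $p<p'$ in $I$, both on the same side of $p_0$. By strict properness, there is $b\in(p,p')$ at which $p$ and $p'$ have the same expected loss $\bar\ell$. By the monotonicity of $d$, the default has expected loss at least $\bar\ell$.

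Draw the outcomes independently from $\Bern(b)$. Independently, draw each expert's forecast for each round uniformly from $\{p,p'\}$. The learner's expected total loss is at least $T\bar\ell$.

Given the outcomes, the loss of expert $j$ is a common term, with expectation $T\bar\ell$, plus $\sum_tc_t\zeta_{j,t}$. Here the $\zeta_{j,t}$ are independent uniform signs, and $c_t=|\ell(p,r_t)-\ell(p',r_t)|/2$ is at least a constant $c_0>0$. The expectation of $\max_j(-\sum_tc_t\zeta_{j,t})$ is convex and even in each $c_t$, so it is at least $c_0\E[\max_j\sum_t\zeta_{j,t}]$. By the standard estimate for the maximum of $K\ge2$ independent simple random walks of length $T$, this is $\Omega(\min\{T,\sqrt{T\ln K}\})$.

\end{document}
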